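# The Minimum Power for Zero Estimation Cost in Witsenhausen's Counterexample with Causal Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least power $P_0$ that permits zero estimation cost in the vector-valued Witsenhausen counterexample with causal encoder, noncausal decoder and no feedback. The source and noise are Gaussian, with variances $Q$ and $N$. Zhao, Oechtering and Le Treust asked whether their zero estimation cost (ZEC) scheme attains this minimum. We show that neither this scheme nor its multi-level extension does so for any $Q,N$. We characterize $P_0$ through randomized scalar quantizers and bound it explicitly from both sides. As $N/Q\to0$, we prove that $P_0=\frac{\pi e}{6}\frac{QN}{Q+N}\,(1+O(N^2/Q^2))$, which is attained by dithered quantization. We also determine how fast the saving $Q-P_0$ vanishes as $N\uparrow4Q$. In the second part, we prove for all $Q,N$ that the optimal estimation cost is asymptotic to $(P_0-P)^2/(4D_0)$ as the power $P$ increases to $P_0$. Here $D_0$ is the largest distortion of asymptotically optimal quantizers.

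## I. Introduction

Witsenhausen's counterexample [1] shows that affine control can be suboptimal when the second controller does not know what the first one observed. Its vector-valued version [2] brings block coding into play, and the second controller may then recover the system state with vanishing error. For a noncausal encoder, Grover, Wagner and Sahai [3] found the least power at which this is possible, extending the finite-alphabet work of Sumszyk and Steinberg [4]. This power is asymptotic to $N$ at low noise.

For a causal encoder, Zhao, Le Treust and Oechtering [5] described the cost region with two auxiliary random variables (aux. RVs), building on causal state communication [6]. The ZEC scheme of [7] takes these to be a Gaussian codeword and the sign of the source. It achieves zero estimation cost above a power $P^*\ge(1-2/\pi)Q$, and [7] leaves open whether $P^*$ is minimal. The ZEC-$k$ scheme of [8] lowers the power by using $k$ quantization levels. To our knowledge, these are the best published schemes, and the best published converse is the noncausal one of [3].

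In our designs the codeword selects the quantizer, instead of being added to its output. We obtain three results.

- Zero estimation cost is achievable exactly when $P\ge P_0$, and every ZEC-$k$ design needs more power than $P_0$.
- We bound $P_0$ explicitly and find its sharp asymptotics as $N/Q\to0$ and as $N\uparrow4Q$. At low noise, causality costs exactly a factor $\pi e/6$. For the example $Q=1$, $N=0.15$ of [7], we get $0.177\le P_0\le0.190$, against $P^*=0.383$.
- For all $Q,N$, we find the leading term of the optimal estimation cost just below $P_0$. Its converse rests on a rounding argument that turns any control design with small error into a randomized quantizer.

Several ingredients are classical. Causal source codes reduce to time-shared scalar quantizers [9]. The constant $\pi e/6$ is the Gish–Pierce loss [10], which also appears in causal source coding [11] and in causal interference cancellation [12]. We use dithered quantization as in [13], low-resolution quantizers as in [14], flash signaling as in [15], and monotone rearrangement as in [16]. Sloped step functions are familiar from the scalar problem [17].

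Section II sets up the model. Section III treats zero estimation cost, Section IV treats small non-zero cost, and Section V concludes. The remaining proofs are in the Appendix.

## II. System Model

Let $Q,N>0$, and let $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and $Z_1^n\sim\mathcal N(0,N\mathbb I)$ be independent. At each time,
$$X_1=X_0+U_1,\qquad Y_1=X_1+Z_1. \tag{1}$$
Logarithms are natural, $\phi$ is the standard Gaussian density, and $g=\pi e/6$.

**Definition 1.** A *control design* consists of stochastic maps $X_0^t\mapsto U_{1,t}$ for $t\le n$, and $Y_1^n\mapsto U_2^n$. Its costs are $c_P=\frac1n\sum_tU_{1,t}^2$ and $c_S=\frac1n\sum_t(X_{1,t}-U_{2,t})^2$. A pair $(P,S)$ is *achievable* if, for every $\varepsilon>0$ and all large $n$, some design satisfies $\mathbb E[|P-c_P|+|S-c_S|]\le\varepsilon$. We write $S^*(P)=\inf\{S:(P,S)\text{ is achievable}\}$.

The set of achievable pairs is closed. We use only the direct part of the known coding theorem.

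**Theorem 2** ([5, Theorem II.3], [8, Theorem II.3]). *Let the joint law*
$$\mathcal P_{X_0}\mathcal P_{W_1}\mathcal P_{W_2|X_0,W_1}\mathcal P_{U_1|X_0,W_1}\mathcal P_{X_1,Y_1|X_0,U_1}\mathcal P_{U_2|W_1,W_2,Y_1},$$
*with the channel (1), satisfy*
$$I(W_1,W_2;Y_1)-I(W_2;X_0|W_1)\ge0. \tag{2}$$
*Then $(\mathbb E[U_1^2],\mathbb E[(X_1-U_2)^2])$ is achievable.*

A *ZEC-$k$ design* [8] has $W_1\sim\mathcal N(0,V_1)$, $W_2=q(X_0)$ and $X_1=W_1+W_2$, where $q$ is a nondecreasing step function with $k\ge2$ levels. It is *admissible* if (2) holds. The power $P^*$ of [7] is the minimum over admissible designs with $q=a\cdot\mathsf{sign}$.

## III. The Minimum Power for Zero Estimation Cost

**Definition 3.** A *randomized quantizer* is a triple $(W,K,X_1)$ such that:

- $W$ is independent of $(X_0,Z_1)$;
- $K$ is an integer-valued function of $(W,X_0)$, nondecreasing in $X_0$, with $H(K|W)<\infty$;
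- $X_1$ is a square-integrable function of $(W,K)$.

Its power, rate margin and distortion are
$$\mathsf P=\mathbb E[(X_1-X_0)^2],\qquad \mathsf R=I(X_1;X_1+Z_1)-H(K|W),\qquad \mathsf D=\mathbb E[\operatorname{Var}(X_0|W,K)].$$

With $W_1=W$, $W_2=K$ and $U_2=X_1$, the left side of (2) equals $\mathsf R$ and the estimation cost is zero. We therefore define
$$P_0=\inf\{\mathsf P:\mathsf R\ge0\}. \tag{3}$$
The choice $X_1=K=0$ shows that $P_0\le Q$.

**Theorem 4.** *For all $Q,N>0$, the pair $(P,0)$ is achievable if and only if $P\ge P_0$. Every admissible ZEC-$k$ design has power strictly greater than $P_0$. In particular, $P_0<P^*$.*

The main task is to evaluate (3). Given $\alpha,d>0$, put $\Delta=\sqrt{12d}$ and consider
$$W\sim\mathrm{Unif}[0,\Delta),\qquad K=\Big\lfloor\frac{X_0+W}{\Delta}+\frac12\Big\rfloor,\qquad X_1=\alpha(\Delta K-W). \tag{4}$$
By the standard properties of subtractive dither [13], $X_1=\alpha(X_0+U)$, where $U$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $X_0$. Moreover, $H(K|W)=h(X_0+U)-\ln\Delta$.

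Let $\mathrm{nG}(X)=\frac12\ln(2\pi e\operatorname{Var}X)-h(X)$. This is the divergence from the matching Gaussian law, so data processing gives $\mathrm{nG}(Y_1)\le\mathrm{nG}(X_1)$. With $V=\alpha^2(Q+d)$ and $D=Qd/(Q+d)$, we obtain
$$\begin{aligned}
\mathsf R&=\tfrac12\ln\Big(1+\frac VN\Big)-\mathrm{nG}(Y_1)-\tfrac12\ln\frac{gQ}{D}+\mathrm{nG}(X_1)\ \ge\ \tfrac12\ln\frac{(N+V)D}{gQN},\\
\mathsf P&=Q-2\alpha Q+V=D+\big(\sqrt V-\sqrt{Q-D}\big)^2 .
\end{aligned}\tag{5}$$
This suggests defining, for a function $\gamma(D)\ge1$,
$$\Pi[\gamma]=\inf_{0<D\le Q}\Big\{D+\Big(\sqrt{N\big(\gamma(D)Q/D-1\big)}-\sqrt{Q-D}\Big)_+^2\Big\}.$$
In this notation, the noncausal minimum power of [3, Theorem 4] is $\Pi[1]$.

**Theorem 5.**

*(a) For all $Q,N>0$,*
$$\Pi\big[\max\{1,\,g\,e^{-2D/(5Q)}\}\big]\le P_0\le\min\{Q,\Pi[g]\}.$$

*(b) As $N/Q\to0$,*
$$P_0=\frac{\pi e}{6}\cdot\frac{QN}{Q+N}\,\Big(1+O\big(N^2/Q^2\big)\Big),$$
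*and the design (4) with $\alpha=1$ attains this expansion.*

*(c) Let $\kappa=4Q/N-1$. Then $P_0<Q$ if and only if $\kappa>0$. As $\kappa\downarrow0$,*
$$\ln\frac{Q}{Q-P_0}=\frac1{2\kappa}\Big(\ln\frac{2\pi}{\kappa}+\ln\ln\frac1\kappa+o(1)\Big).$$

Table I evaluates the bounds in (a). In [7], the saving over $P=Q$ disappears at $N\approx0.65Q$. By (c), a saving remains up to $N=4Q$, which is also the threshold for $\Pi[1]$. Near this threshold it vanishes faster than any power of $4Q-N$.

**Table I.** Numerical values at $Q=1$, with the bounds rounded outward.

| $N$ | 0.1 | 0.15 | 0.3 | 0.5 |
|---|---|---|---|---|
| $P^*$ of [7] | 0.367 | 0.383 | 0.501 | 0.768 |
| Upper bound in (a) | 0.131 | 0.190 | 0.347 | 0.527 |
| Lower bound in (a) | 0.124 | 0.177 | 0.310 | 0.449 |
| Noncausal converse [3] | 0.091 | 0.132 | 0.239 | 0.359 |

## IV. The Non-Zero Estimation Cost Regime

Below $P_0$, we keep the quantizer and give its steps a small slope $\beta$. With $M=\mathbb E[X_0|W,K]$, the system state becomes
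$$\tilde X_1=X_1+\beta(X_0-M), \tag{6}$$
while the decoder still outputs $X_1$. The estimation cost is $\beta^2\mathsf D$, and the power falls to $\mathsf P-(2\beta-\beta^2)\mathsf D$. Among quantizers of nearly minimal power, a large distortion is thus preferable. Define
$$D_0=\lim_{\varepsilon\downarrow0}\ \sup\{\mathsf D:\mathsf P\le P_0+\varepsilon,\ \mathsf R\ge-\varepsilon\}.$$

**Theorem 6.** *For all fixed $Q,N>0$, we have $0<D_0\le P_0$ and*
$$S^*(P)=\frac{(P_0-P)^2}{4D_0}\,(1+o(1))\qquad\text{as }P\uparrow P_0 .$$
*Moreover, $D_0=Q$ if $N\ge4Q$, and $D_0\sim\pi eN/6$ as $N/Q\to0$.*

The Non-ZEC scheme of [7] was observed there to behave like time sharing. Time sharing between $(P_0,0)$ and any fixed achievable pair of smaller power gives a cost linear in $P_0-P$. By Theorem 6, it is strictly suboptimal for $P<P_0$ close enough to $P_0$.

## V. Conclusion

The ZEC and ZEC-$k$ schemes never attain the minimum power for zero estimation cost. At low noise, dithered quantization attains it to second order. For every noise level, the optimal estimation cost grows quadratically just below the minimum power. We have not found closed forms for $P_0$ and $D_0$ at intermediate values of $N/Q$, nor the whole curve $S^*(P)$.

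## Appendix

By scaling we assume $Q=1$. We write $Z=Z_1$. The letter $C$ denotes a constant that may change from line to line.

### A. Preliminaries

For a randomized quantizer, let $M=\mathbb E[X_0|W,K]$ and $V=\mathbb E[X_1^2]$. Then $\mathbb E[M^2]=1-\mathsf D$ and $V\le(1+\sqrt{\mathsf P})^2$. Also,
$$\mathsf P=\mathsf D+\mathbb E[(X_1-M)^2]\ge\mathsf D+\big(\sqrt V-\sqrt{1-\mathsf D}\big)^2, \tag{7}$$
$$H(K|W)=h(X_0)-h(X_0|W,K)\ge\tfrac12\ln\frac1{\mathsf D},\qquad I(X_1;Y_1)\le\tfrac12\ln\Big(1+\frac VN\Big). \tag{8}$$

We use three standard facts.

**(F1)** If $\ln\mathbb E_\mu e^{\theta(X-\mathbb E_\mu X)}\le s\theta^2/2$ for all $\theta$, then $(\mathbb E_{\mu'}X-\mathbb E_\mu X)^2\le2s\,D(\mu'\|\mu)$ for every law $\mu'$. This follows from the Donsker–Varadhan inequality. By Hoeffding's lemma, a law on an interval of length $\ell$ has $s=\ell^2/4$.

**(F2)** A unit-variance Gaussian conditioned on an interval has variance at most $1$ [18]. Its exponential tilts are of the same form, so (F1) applies with $s=1$.

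**(F3)** *Padding* means adding an independent $G\sim\mathcal N(0,w)$ to the system state and including $G$ in the codeword. This raises the power by $w$. By the entropy power inequality, it raises $h(Y_1)$, and hence the left side of (2), by at least $\frac12\ln(1+w/\mathbb E[Y_1^2])$.

**Lemma 7.** *We have $0<D_0\le P_0$. There is $\lambda>0$ such that every randomized quantizer satisfies $\mathsf P\ge P_0+\lambda\mathsf R$.*

*Proof.* By (7) and (8), $\mathsf P\ge\mathsf D\ge e^{2\mathsf R}N/(N+(1+\sqrt{\mathsf P})^2)$. This gives the first claim.

Let $\Psi(r)=\inf\{\mathsf P:\mathsf R\ge r\}$, which is finite by (F3). It is convex: two quantizers can be mixed by a coin included in $W$, and $I(X_1;Y_1)$ is concave in the law of $X_1$. Fine uniform quantizers show that $\Psi(r)\to0$ as $r\to-\infty$. Since $\Psi(0)=P_0>0$, every subgradient $\lambda$ at $0$ is positive. ∎

### B. Proofs of Theorems 4 and 6

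In this subsection, constants may depend on $N$.

**Lemma 8 (rounding).** *Suppose a control design has $\mathbb E[c_P]\le P$ and $\mathbb E[c_S]\le S$, where $0<S\le1/2$. Then there are a randomized quantizer and a number $J\ge0$ such that*
$$\mathsf P\le P+2\sqrt{S\mathsf D}+\frac{\lambda J}4,\qquad \mathsf R\ge\frac J2-CS\ln^2\frac1S. \tag{9}$$
*Consequently, by Lemma 7,*
$$P_0-P+\frac{\lambda J}4\le2\sqrt{S\mathsf D}+CS\ln^2\frac1S. \tag{10}$$

*Proof.* **Step 1: one letter.** Let $\omega$ be the encoder's private randomness, and let $T$ be an independent uniform time. Put
$$W'=(T,\omega,X_0^{T-1}),\qquad X_0=X_{0,T},\qquad X=X_{1,T},\qquad \hat X=U_{2,T}.$$
Then $W'$ is independent of $X_0$, and $X$ is a function of $(W',X_0)$. Moreover,
$$nI(X;\hat X|W')\le\sum_tI(X_{0,t};Y_1^n|\omega,X_0^{t-1})=I(X_0^n;Y_1^n|\omega)\le h(Y_1^n)-h(Z_1^n)\le nI(X;X+Z). \tag{11}$$

For each value of $W'$, replace $X$ by the nondecreasing function of $X_0$ with the same conditional law. Then redraw $\hat X$ from its original conditional law given $(W',X)$. The law of $(W',X,\hat X)$ is unchanged, and $\mathbb E[(X-X_0)^2]$ does not increase. Hence (11) still holds, and
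$$\mathbb E[(X-X_0)^2]\le P,\qquad \mathbb E[(X-\hat X)^2]\le S.$$
In addition, $X_0-(W',X)-\hat X$ is now a Markov chain.

**Step 2: thresholds that avoid the mass.** Fix $\delta=\min\{\sqrt N/3,\lambda/24\}$ and the grid intervals $[i\delta,(i+1)\delta)$. Let $c_i$ be the conditional mean of $X$ on the $i$th interval given $W'$, or the midpoint if that interval is null. Put $c=c_{\lfloor X/\delta\rfloor}$ and $\sigma^2=\mathbb E[(X-c)^2]$.

Draw independently a fair bit $B$ and $\xi\sim\mathrm{Unif}[1/8,1/4]$. For every $i\equiv B\pmod 2$, place a threshold at $(i+\xi)\delta$ if $c_i\ge(i+\frac12)\delta$, and at $(i+1-\xi)\delta$ otherwise. Each threshold is at least $\delta/8$ from the grid points and at least $\delta/4$ from its $c_i$. Consecutive thresholds are between $\delta$ and $3\delta$ apart.

Let $W=(W',B,\xi)$. Number the cells between thresholds consecutively, and let $K$ and $\hat K$ index the cells containing $X$ and $\hat X$. Define
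$$X_1=\mathbb E[X|W,K],\qquad\tau^2=\mathbb E[(X-X_1)^2],\qquad J=I(X;\hat X|W,K).$$
Here $J$ is finite by (11). Each grid interval contains no threshold with probability $1/2$, and $X_1$ is then constant on it given $W$. Therefore
$$\sigma^2\le2\tau^2. \tag{12}$$

**Step 3: power.** Put $\mathcal G=(W,K,\hat X)$, $A=\mathbb E[X|\mathcal G]-X_1$ and $A_0=\mathbb E[X_0|\mathcal G]-M$. Given $(W,K)$, the variable $X$ lies in an interval of length at most $3\delta$, and $X_0$ is a Gaussian conditioned on an interval. Facts (F1), (F2) and the Markov chain give
$$\mathbb E[A^2]\le\tfrac92\delta^2J,\qquad\mathbb E[A_0^2]\le2J.$$
It follows that
$$\tau^2=\mathbb E[\operatorname{Var}(X|\mathcal G)]+\mathbb E[A^2]\le S+\tfrac92\delta^2J, \tag{13}$$
$$\mathbb E[(X-X_1)X_0]=\mathbb E[\operatorname{Cov}(X,X_0|\mathcal G)]+\mathbb E[AA_0]\le\sqrt{S\mathsf D}+3\delta J.$$
Since $\mathsf P=\mathbb E[(X-X_0)^2]-\tau^2+2\mathbb E[(X-X_1)X_0]$ and $6\delta\le\lambda/4$, the first part of (9) follows.

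**Step 4: entropy.** Let $\rho=|X-\hat X|$. If $\rho\ge\delta/8$, then $|K-\hat K|\le1+\rho/\delta\le72\rho^2/\delta^2$.

If $\rho<\delta/8$, at most one threshold separates $X$ from $\hat X$. It must lie in the grid interval of $X$, which forces $|X-c|\ge\delta/8$. Given $(W',X,\hat X)$, such a separation has probability at most $4\rho/\delta$, and hence at most $32\rho|X-c|/\delta^2$. By (12) and (13),
$$\mathbb E|K-\hat K|\le\frac{72S+32\sigma\sqrt S}{\delta^2}\le C\big(S+\sqrt{SJ}\big).$$

Bound $H(K-\hat K)$ by its cross-entropy with the law on $\mathbb Z$ proportional to $S^{|j|}$. The normalizer of this law is at most $1+4S$, so
$$H(K|W,\hat X)\le\mathbb E|K-\hat K|\ln\frac1S+4S\le\frac J4+CS\ln^2\frac1S .$$
By the chain rule, $I(K;\hat X|W)=I(X;\hat X|W')-J$. With (11), this gives
$$H(K|W)\le I(X;X+Z)-\frac{3J}4+CS\ln^2\frac1S. \tag{14}$$
In particular, $(W,K,X_1)$ is a randomized quantizer.

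**Step 5: channel information.** Let $f$ be the density of $X_1+Z$, and let $\psi=-\ln f$. By Jensen's inequality,
$$0\le\psi(y)-\tfrac12\ln(2\pi N)\le(y^2+V)/N. \tag{15}$$
The function $\psi(y)-y^2/(2N)$ is concave, because up to a constant it is the negative of a log-Laplace transform. Jensen's inequality given $(W,K,Z)$ yields
$$h(X+Z)\le\mathbb E[\psi(X+Z)]\le h(X_1+Z)+\frac{\tau^2}{2N}.$$
By (13), $\tau^2/(2N)\le S/(2N)+J/4$. Together with (14), this proves the second part of (9). ∎

*Proof of Theorem 4.* For $P>P_0$, take a quantizer with $\mathsf R\ge0$ and $\mathsf P<P$. Pad it to power $P$ and apply Theorem 2. Closedness covers $P=P_0$.

Conversely, let $(P,0)$ be achievable. For every $S\in(0,1/2]$, some design has $\mathbb E[c_P]\le P+S$ and $\mathbb E[c_S]\le S$. Apply (10), use $\mathsf D\le1$, and let $S\to0$. This gives $P\ge P_0$.

Now take an admissible ZEC-$k$ design. Let $K$ be its cell index, with probabilities $p_j$ and centroids $m_1<\dots<m_k$. Necessarily $V_1>0$, since otherwise $I(X_1;Y_1)<H(K)$. Let $F$ be the distribution function of $X_1$, let $W\sim\mathrm{Unif}(0,1)$ be independent of $X_0$, and put
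$$X_1'=F^{-1}(p_1+\dots+p_{K-1}+p_KW).$$
Then $X_1'$ has the same law as $X_1$, so $(W,K,X_1')$ has $\mathsf R\ge0$.

For $1\le j<k$, the event $\{K>j\}$ is an upper tail event of $X_1'$. It is not one of $X_1$, because $W_1$ has full support. Hence $\mathbb E[X_1';K>j]>\mathbb E[X_1;K>j]$. The identity
$$\mathbb E[X_0X_1]=m_1\mathbb E[X_1]+\sum_{j<k}(m_{j+1}-m_j)\,\mathbb E[X_1;K>j]$$
also holds for $X_1'$. Thus $X_1'$ has strictly smaller power than $X_1$. Finally, the degenerate choice $a=0$ allowed in [7] has power $Q+V_1>Q\ge P_0$. ∎

*Proof of Theorem 6.* The bounds $0<D_0\le P_0$ are in Lemma 7. Let $\nu=P_0-P\downarrow0$.

**Achievability.** Fix $\theta>0$ and put $\beta=(1+\theta)\nu/(2D_0)$. Choose quantizers with $\mathsf P\le P_0+\nu^2$, $\mathsf R\ge-\nu^2$ and $\mathsf D\to D_0$. Their second moments $V$ are bounded. Write $\Xi=X_0-M$, and use the state (6), with output $\tilde Y=X_1+\beta\Xi+Z$.

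Let $f,\psi$ be as in Step 5, let $\phi_N$ be the noise density, and put $\bar\psi=\psi*\phi_N$. Since $\mathbb E[\phi_N(y-X_1)]=f(y)$, the Donsker–Varadhan inequality gives
$$I(W,K;\tilde Y)\ge\mathbb E\ln\frac{\phi_N(\tilde Y-X_1)}{f(\tilde Y)}=\mathbb E[\bar\psi(X_1+\beta\Xi)]-h(Z)-\frac{\beta^2\mathsf D}{2N}.$$
By (15), $|\bar\psi''(x)|\le C(1+x^2)$. We also have $\mathbb E[\Xi|W,K]=0$, $\mathbb E[\Xi^2|W,K]\le1$ and $\mathbb E[\Xi^4]\le48$. Taylor's formula therefore gives
$$\mathbb E[\bar\psi(X_1+\beta\Xi)]\ge\mathbb E[\bar\psi(X_1)]-C\beta^2=h(X_1+Z)-C\beta^2.$$
So the left side of (2), with $(W_1,W_2)=(W,K)$, is at least $-O(\nu^2)$.

The power is at most $P-\theta\nu+o(\nu)$. Padding it to $P$ uses $w\ge\theta\nu/2$ for small $\nu$, which makes (2) hold by (F3). With $U_2=X_1+G$, the estimation cost is $\beta^2\mathsf D$. Letting $\nu\to0$ and then $\theta\to0$, we obtain $\limsup S^*(P)/\nu^2\le1/(4D_0)$.

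**Converse.** Put $S=S^*(P)+\nu^3$, which is $O(\nu^2)$ by the first part. Some design has $\mathbb E[c_P]\le P+\nu^2$ and $\mathbb E[c_S]\le S$. Since $S\ln^2(1/S)=o(\nu)$, inequality (10) reads
$$\nu+\frac{\lambda J}4\le2\sqrt{S\mathsf D}+o(\nu).$$
Hence $J\to0$. By (9), $\limsup\mathsf P\le P_0$ and $\liminf\mathsf R\ge0$, so $\limsup\mathsf D\le D_0$. The last display then gives $\liminf S^*(P)/\nu^2\ge1/(4D_0)$.

**Special values.** These use Subsections C and D, which do not depend on Theorem 6. If $N\ge4$, then $P_0=1$, and the constant quantizer gives $D_0=1$. For small $N$, Lemma 10 and (8) give
$$D_0e^{2D_0/5}\ge\frac{gN}{N+(1+\sqrt{P_0})^2}.$$
Since $D_0\le P_0\sim gN$, we conclude that $D_0\sim gN$. ∎

### C. Proof of Theorem 5(a) and (b)

In this subsection, constants are absolute.

**Lemma 9.** *Let $X$ be a standard Gaussian conditioned on an interval, with mean $m$, variance $v$ and entropy $h$. Then $\Gamma=h-\frac12\ln(12v)$ satisfies*
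$$\text{(i)}\ \ \Gamma\le\frac v5,\qquad\qquad\text{(ii)}\ \ \Gamma\le\frac{v(1-m^2)}5+Cv^2(1+m^2)^2 .$$

*Proof.* By taking limits and reflecting, we may assume that the interval is $[l,r]$, with center $c\ge0$. Let $p$ be its Gaussian measure.

**(i)** We first reduce to $c=0$. Put $B(x)=(x-m)^2-v$ and $A(x)=1+B(x)/2+m(x-m)$. Differentiating $v$ and $h=\ln(p\sqrt{2\pi})+\frac12\mathbb E[X^2]$ gives
$$p\,dv=\phi(r)B(r)\,dr-\phi(l)B(l)\,dl,\qquad p\,dh=\phi(r)A(r)\,dr-\phi(l)A(l)\,dl .$$
Follow the flow $\dot l=-pB(r)/\phi(l)$, $\dot r=-pB(l)/\phi(r)$, which keeps $v$ constant.

While $c\ge0$, we have $m\le c$ and $v<(r-l)^2/4$, so $B(r)>0$. Also $B(l)\ge0$, because a nonnegative variable with log-concave density has variance at most its squared mean [19]. Both endpoints are therefore nonincreasing. As long as $l+r\ge0$, they stay in a compact set on which $r-l\ge2\sqrt v$ and $\dot l$ is bounded away from zero. Hence the flow reaches $c=0$.

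Let $\chi(x)=(x-l)(r-x)$. Integration by parts gives $\mathbb E[X\chi(X)]=\mathbb E[\chi'(X)]=2(c-m)$. Also $\mathbb E[\chi(X)]=(m-l)(r-m)-v$. Thus
$$\dot h=A(l)B(r)-A(r)B(l)=(r-l)\big(2(c-m)-m\,\mathbb E[\chi(X)]\big)=(r-l)\operatorname{Cov}(X,\chi(X)).$$
With $u=X-c$, both $\chi(X)$ and $\mathbb E[u\mid|u|]=-|u|\tanh(c|u|)$ are nonincreasing functions of $|u|$. So $\dot h\ge0$, and it suffices to treat the intervals $[-r,r]$.

For these, $v=1-2r\phi(r)/p$ increases from $0$ to $1$. With $z=r^2-v$, the differentials above give
$$\frac{dh}{dv}=\frac12+\frac1z,\qquad\frac{dz}{dv}=\frac2{1-v}\Big(1+\frac vz\Big)-1. \tag{16}$$
The function $z_0=10v/(5-3v)$ is a subsolution of the second equation. Indeed, this amounts to $\frac{50}{(5-3v)^2}\le\frac{10+2v}{5(1-v)}$, which follows from
$$(10+2v)(5-3v)^2=250(1-v)+30v^2+18v^3.$$
The right side of that equation decreases in $z$, and $z-z_0\to0$ as $v\to0$. Hence $z\ge z_0$, and (16) gives $dh/dv\le\frac1{2v}+\frac15$. Since $\Gamma\to0$ as $v\to0$, claim (i) follows.

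**(ii)** Put $y=v(1+m^2)$. If $y$ exceeds a fixed positive constant, (ii) follows from (i). So let $y$ be small.

Let $\rho=(r-l)/2$ and $w=\min\{\rho,1/(1+|m|)\}$. The mode of $X$ has modulus at most $|m|$. On a subinterval of length $w$ adjacent to the mode, the density is therefore at least $f_{\max}/e$. Thus $f_{\max}\le e/w$, and
$$v\ge\frac1{12f_{\max}^2}\ge\frac{w^2}{12e^2}.$$
For small $y$, this forces $w=\rho$ and $\rho^2\le12e^2v$. Hence $a=c\rho$ and $b=\rho^2$ satisfy $a^2+b=O(y)$.

The variable $u=(X-c)/\rho$ has density proportional to $e^{-au-bu^2/2}$ on $[-1,1]$. Its entropy and variance are smooth in $(a,b)$ and even in $a$. Expanding at the uniform law gives
$$h(u)=\ln2-\frac{a^2}6+O(y^2),\qquad 3\operatorname{Var}u=1-\frac{a^2}5-\frac{2b}{15}+O(y^2),\qquad \mathbb E[u]=O(|a|).$$
So $\Gamma=(b-a^2)/15+O(y^2)$. Finally, $v=b\operatorname{Var}u$ and $m\rho=a+b\,\mathbb E[u]$ give $3v=b+O(y^2)$ and $3vm^2=a^2+O(y^2)$. ∎

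**Lemma 10.** *Every randomized quantizer satisfies*
$$H(K|W)\ge\tfrac12\ln\frac g{\mathsf D}-\min\Big\{\frac{\mathsf D}5,\,C\mathsf D^2\Big\}.$$

*Proof.* Let $v$ and $\Gamma$ refer to the random cell, and put $\xi=v/\mathsf D-1$. Since $\mathbb E[\xi]=0$,
$$H(K|W)=\tfrac12\ln\frac g{\mathsf D}-\mathbb E[\Theta],\qquad\Theta=\tfrac12\big(\ln(1+\xi)-\xi\big)+\Gamma .$$
Lemma 9(i) gives $\mathbb E[\Theta]\le\mathsf D/5$.

For the other bound, put $y=\mathsf D(1+M^2)$. If $\xi\le3$, Lemma 9(ii) gives
$$\Theta\le-\frac{\xi^2}{64}+\frac{\mathsf D(1-M^2)}5+\frac{|\xi|y}5+Cy^2\le\frac{\mathsf D(1-M^2)}5+Cy^2 .$$
If $\xi>3$, then $\Theta\le\frac12(\ln4-3)+\frac15<-\frac12\le-\frac y5+y^2$, so the same bound holds. Take expectations, using $\mathbb E[1-M^2]=\mathsf D$ and $\mathbb E[(1+M^2)^2]\le6$. ∎

*Proof of (a).* If $\mathsf R\ge0$, then (8) and Lemma 10 give $V\ge N(\gamma(\mathsf D)/\mathsf D-1)$, with $\gamma(D)=\max\{1,ge^{-2D/5}\}$. The lower bound follows from (7). For the upper bound, take $V=\max\{N(g/D-1),1-D\}$ in (5). ∎

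*Proof of (b).* For $\alpha=1$, the design (4) has $\mathsf P=d$. By (5), $\mathsf R\ge0$ whenever $g/d\le1/N+1/(1+d)$. This holds for $d$ defined by $g/d=1/N+1/(1+gN)$, because then $d\le gN$. Hence
$$P_0\le d=gN(1-N)+O(N^3).$$

For the converse, it suffices to consider quantizers with $\mathsf R\ge0$ and $\mathsf P\le2N$. Put $\epsilon=|\sqrt V-\sqrt{1-\mathsf D}|$. Then $\mathsf D+\epsilon^2\le\mathsf P\le2N$ and $V\le1-\mathsf D+2\epsilon+\epsilon^2$. For small $N$, we also have $V\ge1/2$. Lemma 10, (8) and $1/x\ge2-x$ give
$$\mathsf D\ge\frac{gNe^{-C\mathsf D^2}}{N+V}\ge gN\big(1-N+\mathsf D-2\epsilon-\epsilon^2\big)-O(N^3).$$
Minimizing over $\epsilon$, we obtain
$$(1-gN)\mathsf P\ge gN(1-N)+(1-2gN)\epsilon^2-2gN\epsilon-O(N^3)\ge gN(1-N-gN)-O(N^3).$$
Thus $\mathsf P\ge gN(1-N)-O(N^3)$, which proves (b). ∎

### D. Proof of Theorem 5(c)

For $u>0$, let $p_u$ be the Gaussian measure of the half-line $(t,\infty)$ whose centroid is $\sqrt{2u}$. Put $\eta(u)=\ln(1/p_u)-u$. This is the divergence of the conditioned law from $\mathcal N(\sqrt{2u},1)$, so $\eta$ is positive and continuous. The centroid equals $\phi(t)/p_u=t+1/t+O(t^{-3})$. Therefore
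$$\eta(u)=\tfrac12\ln(4\pi u)-1+o(1)\qquad(u\to\infty). \tag{17}$$
Half-lines maximize the centroid among sets of a given measure. So any set of measure $p$ and centroid $m$ satisfies
$$\ln(1/p)\ge u+\eta(u)\ge u,\qquad u=m^2/2, \tag{18}$$
where we put $\eta(0)=0$.

For fixed real $\theta$, define $\Lambda_\theta=\frac1{2\kappa}\big(\ln\frac{2\pi}\kappa+\ln\ln\frac1\kappa+2\theta\big)$. As $\kappa\downarrow0$,
$$\kappa\Lambda_\theta-\tfrac12\ln(4\pi\Lambda_\theta)\to\theta. \tag{19}$$

**Achievability.** Take $u$ large and $\zeta\in(0,1)$. Let $t$ and $p=p_u$ be as above, and put $m=\sqrt{2u}$ and $L=\ln(1/p)$. Define $s,a,r>0$ by
$$\frac{s^2}2=L+1+\zeta,\qquad a=s\sqrt N,\qquad\ln r=-\frac{s^2}2-s\Big(\frac12+\ln\frac s\zeta\Big).$$
Then $r<p$. Let $W\sim\mathrm{Bernoulli}(r/p)$, $K=W\mathbf 1\{X_0>t\}$ and $X_1=aK$. We have $H(K|W)\le r(L+1)$.

Given $K=1$, the log-likelihood ratio $\ell$ of the output has law $\mathcal N(s^2/2,s^2)$. Using $\ln(1+x)\le sx^{1/s}$,
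$$\frac{I(X_1;Y_1)}r\ge\mathbb E\big[\ell-\ln(1+re^\ell)\big]\ge\frac{s^2}2-s\,r^{1/s}e^{(s+1)/2}=\frac{s^2}2-\zeta=L+1.$$
Thus $\mathsf R\ge0$. The saving in power is
$$1-\mathsf P=ra(2m-a)=\frac{2Nra}{2m+a}\,\big[\kappa u-\eta(u)-1-\zeta\big].$$

For any $\kappa>0$, the bracket is positive when $u$ is large, so $P_0<1$. As $\kappa\downarrow0$, fix $\theta\in(0,1)$ and take $u=\Lambda_\theta$ and $\zeta=\theta/2$. The bracket tends to $\theta/2$ by (17) and (19), and $a/(2m+a)\to1/2$. Hence
$$\ln\frac1{1-P_0}\le\ln\frac1r+O(1)=\Lambda_\theta+O\big(\sqrt{\Lambda_\theta}\,\ln\Lambda_\theta\big)=\Lambda_\theta+o(1/\kappa). \tag{20}$$

**Converse.** Let $\mathsf R\ge0$, so that $V\ge2NH(K|W)$ by (8). Let $p$ be the conditional probability of the random cell given $W$, and put $u=M^2/2$. Then
$$1-\mathsf P=2\mathbb E[X_1M]-V\le2\mathbb E[M^2]-\frac V2\le N\,\mathbb E[\chi],\qquad\chi=(1+\kappa)u-\ln\frac1p. \tag{21}$$
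By (18), $\chi\le\kappa u-\eta(u)$. In particular, $P_0=1$ when $\kappa\le0$.

Now fix $\theta\in(0,1)$, put $\Lambda=\Lambda_{-\theta}$, and let $\kappa>0$ be small. Condition on $W$; all estimates below are uniform in the partition. Let $\epsilon$ be the total probability of the cells with $u\ge1/\kappa$. Applying (18) to their unions on each side of the origin gives $\epsilon\le2e^{-1/\kappa}$. We distinguish three kinds of cells.

*Cells with $u<1/\kappa$.* We claim that $\chi\le-(1-\theta/4)\epsilon$. Applying (18) to the complement of the cell gives $u\le\frac{(1-p)^2}{p^2}\ln\frac1{1-p}$. So there is $\delta_0>0$, depending only on $\theta$, such that $p\ge1-\delta_0$ implies
$$\chi\le2u-(1-p)\le-(1-\theta/4)(1-p)\le-(1-\theta/4)\epsilon .$$
If $p<1-\delta_0$ and $u\le\delta_0/4$, then $\chi\le-\delta_0/2$. In the remaining case, $\delta_0/4<u<1/\kappa$. Choose $u_1$ such that $\eta\ge2$ on $[u_1,\infty)$. Then $\chi\le-1$ for $u\ge u_1$, and otherwise $\chi\le\kappa u_1-\min_{[\delta_0/4,u_1]}\eta$. For small $\kappa$, all these bounds are below a fixed negative constant. Since $\epsilon\to0$, the claim follows.

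*Cells with $1/\kappa\le u\le\Lambda$.* By (17), $\chi\le\kappa u-\frac12\ln(4\pi u)+1+o(1)$. The main term is convex in $u$. Checking the two endpoints with (19) gives $\chi\le1-\theta/2$. The first two kinds of cells thus contribute at most
$$-(1-\theta/4)\epsilon(1-\epsilon)+(1-\theta/2)\epsilon\le0 .$$

*Cells with $u>\Lambda$.* Put $t=\sqrt{2\Lambda}$. Jensen's inequality gives $\mathbb E[e^{\pm tM}]\le e^{t^2/2}$. Also $x^2\le t^2e^{t(x-t)}$ for $x\ge t\ge\sqrt2$. These cells therefore contribute at most $\kappa\,\mathbb E[u;u>\Lambda]\le2\kappa\Lambda e^{-\Lambda}$.

By (21), $1-P_0\le2N\kappa\Lambda e^{-\Lambda}$, so
$$\ln\frac1{1-P_0}\ge\Lambda_{-\theta}-o(1/\kappa).$$
Combine this with (20). Since $\Lambda_{\pm\theta}=\Lambda_0\pm\theta/\kappa$ and $\theta$ is arbitrary, (c) follows. ∎
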